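# Bisimulation-based policy transfer with bounded lookahead

Claude

*Autonomous unpublished manuscript*

**Categories and Subject Descriptors:** I.2.8 [Artificial Intelligence]

**General Terms:** Theory, Algorithms

**Keywords:** Policy transfer, Bisimulation metrics, Lookahead, Lower bounds

## 1. MAIN RESULTS

An agent that has solved a small task should be able to act well in a similar large task after inspecting little of it. The guarantees for transfer by bisimulation metrics do not show this. They use exact distances, which depend on the entire future of the new task, and an agent with that much information could solve the task directly. We determine how far ahead the agent has to look.

Let $M_1=\langle S_1,A_1,P_1,R_1\rangle$ (the source) and $M_2=\langle S_2,A_2,P_2,R_2\rangle$ (the target) be finite Markov Decision Processes (MDPs) with a common discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and suppose $|S_1|\le n$. We write $T_i$ for the Bellman optimality operator of $M_i$, and $V_i^*,Q_i^*$ for its optimal values. The *loss* of a target policy $\pi$ is $\max_t\,(V_2^*(t)-V_2^\pi(t))$.

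For a nonnegative function $\mu$ on pairs of states of $X=S_1\sqcup S_2$, let $K_\mu$ be the optimal transport cost with ground cost $\mu$, and set

$$F(\mu)(x,y)=\max\Big\{\max_a\min_b c_{ab},\ \max_b\min_a c_{ab}\Big\},\qquad c_{ab}=|R(x,a)-R(y,b)|+\gamma K_\mu\big(P(x,a),P(y,b)\big).$$

The fixed point $d$ of $F$ is the lax bisimulation metric (Taylor, Precup & Panangaden, 2009). When $A_1=A_2$, it is at most the bisimulation metric $d_\sim$ of Ferns, Panangaden & Precup (2004), taken with the same weights. All our results hold for both metrics. Define

$$\delta(t)=\min_{s\in S_1}d(s,t),\qquad D=\max_{t\in S_2}\delta(t).$$

Castro & Precup (2010) proved that the action $a_t$ transferred from a nearest source state satisfies $V_2^*(t)-Q_2^*(t,a_t)\le2\delta(t)$. This concerns a single decision. For the loss of the transferred policy, the best published bound that we know is $2HD$ (Tao, Xu & You, 2025a,b, following Phillips, 2006). Both results use exact distances. Stopping the iteration for $d$ after $k$ steps adds to the usual bounds a term proportional to $\gamma^k$ times the reward range, as does truncating value iteration. That term does not shrink as the two MDPs get closer.

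Say that a rule has *lookahead* $k\ge1$ if it knows the source, but reads the target's rewards and transitions only at states reachable in fewer than $k$ steps from a visited state. We prove the following, for targets of any size and rewards of any scale.

- The bound of Castro & Precup holds, with constant $2+\varepsilon$, at lookahead $O(nH/\varepsilon)$ for $0<\varepsilon\le1$.
- Given $\eta\ge D$, the loss of the *whole policy* can be made at most $C\eta$, for any $C\in(0,2]$, at lookahead $O(n+H\ln(n/C))$. Lookahead $2n^2$, which is independent of the discount, already gives loss at most $2\gamma H\eta$.
- The order $nH$ is optimal for fixed $\varepsilon$ and large $n$. The order $n+H\ln(n/C)$ is optimal for $n\ge5$ and $\gamma\ge1/2$.

Quantities that depend only on the source are taken to be computed exactly. The proofs are in Section 2.

**Coupled-planning algorithm:** Fix an integer $r\ge1$, and let $\ell=\lceil2nH\rceil$, $k=(r+1)\ell$ and $\Delta(s,a)=V_1^*(s)-Q_1^*(s,a)$. A *plan* at $t$ chooses $s_0\in S_1$ and sets $t_0=t$. At each time $i<k$ it chooses, as a function of the states so far, actions $a_i\in A_1$, $b_i\in A_2$ and a coupling of $P_1(s_i,a_i)$ with $P_2(t_i,b_i)$. The pair $(s_{i+1},t_{i+1})$ is drawn from this coupling. The cost and score of a plan are

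$$\kappa=\mathbb E\sum_{i<k}\gamma^i\Big(\Delta(s_i,a_i)+|R_1(s_i,a_i)-R_2(t_i,b_i)|\Big),$$

$$\mathrm{score}=\frac1r\sum_{j=1}^r\mathbb E\Big[\sum_{i<j\ell}\gamma^iR_2(t_i,b_i)+\gamma^{j\ell}V_1^*(s_{j\ell})\Big]-\frac{2\kappa}{r}.$$

Let $a_t$ be the action $b_0$ of a plan with maximal score. The score is a sum of stage rewards, so it is maximized by $k$ sweeps of backward induction on $S_1\times S_2$, each comparable to one application of $F$. Choosing the most favorable match of actions is the idea behind the optimistic heuristic of Castro & Precup, although this rule differs from theirs.

THEOREM 1.1. *This rule has lookahead $(r+1)\lceil2nH\rceil$, and for all $t\in S_2$,*

$$V_2^*(t)-Q_2^*(t,a_t)\le\Big(2+\frac8r\Big)\min_{s\in S_1}d(s,t).$$

*No deterministic rule with finite lookahead guarantees a constant below $2$.*

**Refinement algorithm:** To control the whole return, we identify target states only as precisely as a short lookahead allows. We then adjust the source values so that this precision is enough. The inputs are $\eta\ge0$ and integers $L\ge1$ and $k\ge nL$. Put

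$$\Gamma=\gamma^L,\qquad\tau=2(1+\Gamma)\eta,\qquad h=k-(n-1)L.$$

Ties are broken in a fixed order.

1. *Partition the source.* Start from $\mathcal P_0=\{S_1\}$. Let $\rho_j$ be the shortest-path distance on $S_1$ when a step within a block of $\mathcal P_j$ is free and any other step costs $d$. Let $\mathcal P_{j+1}$ consist of the connected components of the graph that joins $s,s'$ whenever $F^L(\rho_j)(s,s')\le\tau$. Stop at the first $J$ with $\mathcal P_{J+1}=\mathcal P_J$.

2. *Adjust the source values.* Let $\Pi\psi(s)=\min_{s'}\{\psi(s')+\rho_J(s,s')\}$, and let $\tilde V$ be the fixed point of $\Pi T_1^L$.

3. *Label the target.* Each map $g_j:X\to S_1$ is the identity on $S_1$, and $g_0$ is constant on $S_2$. With $\mu_j(x,y)=\rho_j(g_j(x),g_j(y))$, set $g_{j+1}(t)=\arg\min_{s\in S_1}F^L(\mu_j)(s,t)$. Put $W(t)=\tilde V(g_J(t))$.

4. *Act.* Let $U=W-\frac{\tau}{2(1-\Gamma)}$ and $Z=\max_{h-L\le i<h}T_2^iU$. The policy $\pi$ is greedy with respect to $Z$.

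Steps 1 and 2 involve only the source. Steps 3 and 4 make at most $k$ sweeps over the target.

Step 1 descends from the partition refinement of Moore (1956). Approximate versions were used to compress a fully known model by Dean, Givan & Leach (1997) and Kiefer & Tang (2021). The operator $\Pi$ is the formula of McShane (1934). Working with $L$ steps at a time to obtain a denominator $1-\gamma^L$ is familiar from Scherrer & Lesner (2012).

THEOREM 1.2. *If $\eta\ge D$, then $\pi$ is a deterministic stationary policy with lookahead $k$, and for all $t\in S_2$,*

$$V_2^*(t)-Q_2^*(t,\pi(t))\ \le\ V_2^*(t)-V_2^\pi(t)\ \le\ 2n\,\frac{1+\gamma^L}{1-\gamma^L}\,\gamma^{k-(n-1)L}\,\eta.\tag{1}$$

COROLLARY 1.3. *Given $\eta\ge D$, a suitable choice of $L$ gives loss at most*

- *(a) $4n\gamma H\eta/\lfloor k/n\rfloor$, if $k\ge n$;*
- *(b) $4n(n+1)\gamma^{k-n-H}\eta$, if $k\ge n+H$.*

Take $\eta=D$. By (a), lookahead $2qn^2$ improves the bound $2HD$ by more than a factor $q$, for every integer $q\ge1$ and every discount. By (b), the loss falls below any fixed multiple of $D$ at a depth that does not depend on $D$. This is consistent with the tightness statement of Castro & Precup, which concerns their nearest-state rule.

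**Unknown distance:** A policy with memory does not need the bound $\eta$. It can select $\eta$ as it goes, in the manner of Lepski (1990).

THEOREM 1.4. *For every $\varepsilon>0$ and $k\ge nL$, there is a history-dependent policy with lookahead $k$, given no information about $D$, whose loss is at most $8$ times the right side of (1) evaluated at $\eta=\max\{\varepsilon,2D\}$.*

**Lower bounds:** Fix $\gamma$ and allow randomized, history-dependent rules with lookahead $k$. We consider two optimal constants over all sources with at most $n$ states.

- $C_{\rm act}(n,k)$ is the infimum of the $C$ for which some rule guarantees $V_2^*(t)-\mathbb E\,Q_2^*(t,a_t)\le C\delta(t)$ at every initial state of every target.
- $C_{\rm ret}(n,k)$ is the infimum of the $C$ for which some rule, given any $\eta>0$, has loss at most $C\eta$ on every target with $D\le\eta$.

THEOREM 1.5. *Let $n\ge5$. The following hold even with two actions and with $d_\sim$ in place of $d$.*

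- *(a) $C_{\rm ret}(n,k)=\infty$ if $k\le n-3$.*
- *(b) $C_{\rm ret}(n,k)\ge\gamma^k/(1-\gamma^k)$.*
- *(c) $C_{\rm ret}(n,k)\ge\dfrac{(n-4)H}{12k}\,\gamma^{23k}$.*
- *(d) $C_{\rm act}(n,k)\ge(2^{n-4}-1)/2$ if $k\le(n-4)H/11$.*

COROLLARY 1.6. *(a) For fixed $C>2$ and all $n$ large enough in terms of $C$, the least $k$ with $C_{\rm act}(n,k)\le C$ is $\Theta(nH)$, with constants depending only on $C$.*

*(b) For $n\ge5$, $\gamma\ge1/2$ and $0<C\le2$, the least $k$ with $C_{\rm ret}(n,k)\le C$ is $\Theta(n+H\ln(n/C))$, with absolute constants.*

## 2. PROOFS

Call $\varphi$ *$\mu$-Lipschitz* if $|\varphi(x)-\varphi(y)|\le\mu(x,y)$ for all $x,y$. We use two standard consequences of the definition of $F$.

**(F1)** $F$ is monotone, maps pseudometrics to pseudometrics, and satisfies $F(\mu+c)=F(\mu)+\gamma c$ for constants $c\ge0$. Its values on $S_1\times S_1$ depend only on the values of $\mu$ there, and likewise for $S_1\times S_2$.

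**(F2)** If $\varphi$ is $\mu$-Lipschitz, then its Bellman backup is $F(\mu)$-Lipschitz. In particular, $|V_1^*(s)-V_2^*(t)|\le d(s,t)$.

Throughout, $f(t)$ is a source state with $d(f(t),t)=\delta(t)$. It is used only in the analysis.

**Proof of Theorem 1.1:** The main step is to show that a difference in value between two source states cannot stay hidden for more than about $nH$ steps.

LEMMA 2.1. *Let $(s_i,a_i)$ and $(s_i',a_i')$ be two processes in the source with fixed initial states. Suppose that, given their joint past, $s_{i+1}\sim P_1(s_i,a_i)$ and $s'_{i+1}\sim P_1(s_i',a_i')$. Let $c_i=\Delta(s_i,a_i)+|R_1(s_i,a_i)-R_1(s_i',a_i')|$. If $\ell\ge2nH$, then*

$$V_1^*(s_0)-V_1^*(s_0')\le2\,\mathbb E\sum_{i<\ell}\gamma^ic_i.$$

*Proof.* Put $u_i=(V_1^*(s_i)-V_1^*(s_i'))_+$ and $\bar c=\mathbb E\sum_{i<\ell}\gamma^ic_i$. Let $\mathbb E_i$ condition on the past, including the actions at time $i$. The Bellman equation gives $u_i\le c_i+\gamma\mathbb E_iu_{i+1}$. So we can choose $\theta_i\in[0,1]$, determined at time $i$, such that

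$$\gamma\theta_i\,\mathbb E_iu_{i+1}=(u_i-c_i)_+.$$

Let $w_i=\prod_{j<i}\gamma\theta_j$ and $y_i=\mathbb E[w_iu_i]$. Since $w_i\le\gamma^i$, we have $y_{i+1}\ge y_i-\gamma^i\mathbb Ec_i$. Hence $y_i\ge u_0-\bar c$ for all $i<\ell$.

Sort the values of $V_1^*$, and let $z_1,z_2,\dots$ be the at most $n-1$ gaps between consecutive values. Define

$$\phi(u)=\sum_j\min\{u,z_j\}.$$

This function is concave and nondecreasing, with $\phi(0)=0$ and $\phi(u)\le nu$. Each $u_i$ is the sum of a subset of the gaps, and every gap in that subset is at most $u_i$. Therefore

$$\gamma\phi(u_i/\gamma)=\sum_j\min\{u_i,\gamma z_j\}\le\phi(u_i)-(1-\gamma)u_i.$$

By concavity and monotonicity,

$$\gamma\theta_i\,\mathbb E_i\phi(u_{i+1})\le\gamma\phi(\theta_i\mathbb E_iu_{i+1})\le\gamma\phi(u_i/\gamma)\le\phi(u_i)-(1-\gamma)u_i.$$

Multiply by $w_i$, take expectations and sum over $i<\ell$. This gives $(1-\gamma)\sum_{i<\ell}y_i\le\phi(u_0)\le nu_0$. Thus $\ell(u_0-\bar c)\le nHu_0\le\ell u_0/2$, so $u_0\le2\bar c$. ∎

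Fix $t$ and write $\delta=\delta(t)$. Any process $(t_i,b_i)$ in the target that starts at $t$ has a *shadow* $(s_i',a_i')$ in the source. This is the usual coupling construction (Ferns & Precup, 2014; Haesaert, Soudjani & Abate, 2017). Start at $s_0'=f(t)$, and let $a_i'$ be a best match for $b_i$ in $F(d)(s_i',t_i)$. Draw $s'_{i+1}$ from the corresponding optimal coupling, conditionally on $t_{i+1}$ and with fresh randomness. Since $F(d)=d$, induction on $p$ gives

$$\mathbb E\Big[\sum_{i<p}\gamma^i|R_1(s_i',a_i')-R_2(t_i,b_i)|+\gamma^pd(s_p',t_p)\Big]\le\delta.\tag{2}$$

*Every plan has score at most $Q_2^*(t,b_0)+(1+2/r)\delta$.* Attach a shadow to the target process of the plan. For $j=1,\dots,r$, apply Lemma 2.1 to the times $j\ell\le i<(j+1)\ell$, conditionally on the past. These windows are disjoint, so the triangle inequality and (2) yield

$$\sum_{j=1}^r\gamma^{j\ell}\,\mathbb E\big[V_1^*(s_{j\ell})-V_1^*(s'_{j\ell})\big]\le2(\kappa+\delta).$$

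By (F2) and (2), for each $j\ge1$,

$$\mathbb E\Big[\sum_{i<j\ell}\gamma^iR_2(t_i,b_i)+\gamma^{j\ell}V_1^*(s'_{j\ell})\Big]\le\mathbb E\Big[\sum_{i<j\ell}\gamma^iR_2(t_i,b_i)+\gamma^{j\ell}V_2^*(t_{j\ell})\Big]+\delta\le Q_2^*(t,b_0)+\delta.$$

Substituting both inequalities into the score cancels $\kappa$ and proves the claim.

*Some plan has score at least $V_2^*(t)-(1+6/r)\delta$.* Run an optimal target policy and use its shadow as $(s_i,a_i)$. By (F2) and (2), each of the $r$ expectations in the score is at least $V_2^*(t)-\delta$. Moreover,

$$\mathbb E\sum_{i<k}\gamma^i\Delta(s_i,a_i)=V_1^*(s_0)-\mathbb E\Big[\sum_{i<k}\gamma^iR_1(s_i,a_i)+\gamma^kV_1^*(s_k)\Big]\le(V_2^*(t)+\delta)-(V_2^*(t)-\delta).$$

Together with (2), this gives $\kappa\le3\delta$ and proves the claim.

Combining the two claims for a plan of maximal score gives the bound. The set of plans and their scores involve the target's model only at states reachable in fewer than $k$ steps. The assertion about constants below $2$ is proved with Theorem 1.5(b). ∎

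**Proof of Theorem 1.2:** We first check that the algorithm is well defined for every $\eta\ge0$. The partition $\mathcal P_1$ refines $\mathcal P_0$. If $\mathcal P_j$ refines $\mathcal P_{j-1}$, then $\rho_j\ge\rho_{j-1}$, so $\mathcal P_{j+1}$ refines $\mathcal P_j$ by (F1). Hence $J\le n-1$. The map $\Pi$ is nonexpansive in the maximum norm, so $\Pi T_1^L$ is a contraction. Its fixed point $\tilde V$ lies in the range of $\Pi$ and is therefore $\rho_J$-Lipschitz.

The next lemma shows that labeling errors do not accumulate over the rounds.

LEMMA 2.2. *If $\eta\ge D$, then for all $j\le J$ and $t\in S_2$, the states $g_j(t)$ and $f(t)$ lie in the same block of $\mathcal P_j$, and $F^L(\mu_j)(f(t),t)\le\tau/2$.*

*Proof.* The first assertion is trivial for $j=0$. Suppose it holds for $j$. Then for all $s\in S_1$ and $u\in S_2$,

$$\mu_j(s,u)=\rho_j(s,f(u))\le d(s,f(u))\le d(s,u)+D.$$

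By (F1), $F^L(\mu_j)(f(t),t)\le d(f(t),t)+\Gamma D\le\tau/2$, which is the second assertion for $j$.

The minimizer $g_{j+1}(t)$ is then also within $\tau/2$ of $t$ in the pseudometric $F^L(\mu_j)$. On the source this pseudometric equals $F^L(\rho_j)$. So $F^L(\rho_j)(g_{j+1}(t),f(t))\le\tau$, and these two states share a block of $\mathcal P_{j+1}$. ∎

LEMMA 2.3. $0\le T_1^L\tilde V-\tilde V\le(n-1)\tau$.

*Proof.* Let $\psi=T_1^L\tilde V$. By (F2), $\psi$ is $F^L(\rho_J)$-Lipschitz. Since $F^L(\rho_J)\le d$, it is also $d$-Lipschitz. Since $\mathcal P_{J+1}=\mathcal P_J$, every block $B$ of $\mathcal P_J$ is connected by edges along which $\psi$ changes by at most $\tau$. Thus $\psi$ varies by at most $(|B|-1)\tau$ on $B$.

Among the paths that realize $\rho_J(s,s')$, take one with the fewest steps. Any two of its vertices in the same block are consecutive, since otherwise a free step would shorten it. So the path has at most one free step in each block, and

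$$\psi(s)-\psi(s')\le\rho_J(s,s')+\sum_B(|B|-1)\tau\le\rho_J(s,s')+(n-1)\tau.$$

Hence $\psi-(n-1)\tau\le\Pi\psi\le\psi$. Finally, $\Pi\psi=\tilde V$. ∎

The function $\tilde V\circ g_J$ is $\mu_J$-Lipschitz on $X$. By (F2) and Lemma 2.2,

$$|T_2^LW(t)-T_1^L\tilde V(f(t))|\le\tau/2,\qquad W(t)=\tilde V(f(t)).$$

With Lemma 2.3 this gives

$$-\tau/2\le T_2^LW-W\le(n-\tfrac12)\tau.\tag{3}$$

Equivalently, $0\le T_2^LU-U\le n\tau$. By contraction, $\|V_2^*-U\|_\infty\le n\tau/(1-\Gamma)$.

Monotonicity gives $T_2^hU\ge T_2^{h-L}U$, and therefore

$$T_2Z\ \ge\max_{h-L<i\le h}T_2^iU\ \ge\ Z.$$

Let $T_2^\pi$ be the evaluation operator of $\pi$. Then $T_2^\pi Z=T_2Z\ge Z$. Iterating $T_2^\pi$ shows that $V_2^\pi\ge T_2Z\ge T_2^hU$. Thus $V_2^*-V_2^\pi\le\gamma^hn\tau/(1-\Gamma)$, which is the right side of (1). The left inequality holds because $V_2^\pi(t)\le Q_2^*(t,\pi(t))$.

Each application of $F$ or $T_2$ adds one step of lookahead. So $W$ needs $JL\le(n-1)L$ steps, $Z$ needs $h-1$ more, and the greedy choice needs one more. The total is at most $k$. ∎

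**Proof of Corollary 1.3:** We have $\gamma^{-L}-1=(1-\gamma)\sum_{i=1}^L\gamma^{-i}\ge L/(\gamma H)$, so $\gamma^L/(1-\gamma^L)\le\gamma H/L$. For (a), take $L=\lfloor k/n\rfloor$ and use $h\ge L$. For (b), take $L=\lceil H/n\rceil$. Then $nL\le n+H$ and $1/(1-\gamma^L)\le1+H/L\le n+1$. ∎

**Proof of Theorem 1.4:** For $i\ge0$, let $W_i$ and $\tau_i$ be produced by the refinement algorithm with $\eta=2^i\varepsilon$. Put

$$Y_i=T_2^{k-nL}W_i,\qquad E_i=\gamma^{k-nL}\,n\tau_i/(1-\Gamma),$$

so that $E_{i+1}=2E_i$. Let $i^*$ be the least index with $2^{i^*}\varepsilon\ge D$, and write $E=E_{i^*}$. By (3), every $i\ge i^*$ satisfies $\|T_2^LY_i-Y_i\|_\infty\le(1-\Gamma)E_i$, and hence $\|Y_i-V_2^*\|_\infty\le E_i$.

Call $i$ *acceptable* at $t$ if both of the following hold:

- $(T_2^LY_i-Y_i)(t)\ge-(1-\Gamma)E_i$;
- for every $j\ge i$, we have $|Y_j-Y_{j+1}|\le3E_j$ at all states reachable from $t$ in at most $L$ steps.

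The test has lookahead $k$, because each $Y_j$ needs at most $k-L$ steps. It is finite, because the $Y_j$ coincide for large $j$. The index $i^*$ is acceptable everywhere.

Let $t_b$ be the state at time $bL$. There the policy takes the least acceptable $i_b\ge i_{b-1}$, with $i_{-1}=0$, and acts optimally for $L$ steps with terminal value $Y_{i_b}$. Always $i_b\le i^*$. Telescoping shows that the expected return is

$$T_2^LY_{i_0}(t_0)+\mathbb E\sum_{b\ge1}\Gamma^b\big(T_2^LY_{i_b}-Y_{i_{b-1}}\big)(t_b).$$

Since $\sum_{j<i^*}E_j\le E$, we have $Y_{i_0}\ge V_2^*-4E$ within $L$ steps of $t_0$. So the first term is at least $V_2^*(t_0)-4\Gamma E$. Acceptability at $t_b$ and at $t_{b-1}$ gives

$$\big(T_2^LY_{i_b}-Y_{i_{b-1}}\big)(t_b)\ge-(1-\Gamma)E-3\sum_{i_{b-1}\le j<i_b}E_j.$$

The series is therefore at least $-4\Gamma E$, and the loss is at most $8\Gamma E$. Finally, $\Gamma E$ is the right side of (1) at $\eta=2^{i^*}\varepsilon\le\max\{\varepsilon,2D\}$. ∎

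**Proof of Theorem 1.5:** A *chain* is an MDP with two actions, $0$ and $1$, that have identical effects. By induction on the metric iteration, $d_\sim$ between two chain states is at most the expected discounted sum of absolute reward differences under any Markov coupling.

All four parts use one construction. Take a chain $B$ with marked states $x,y$. Take also two chains $N^+,N^-$ with the same states, transitions and entry state $v$. Their rewards must agree at all states reachable from $v$ in fewer than $k-1$ steps. Write $v^\pm$ for the entry of $N^\pm$ and $V^\pm$ for its value.

The source consists of $B$ and two further states $c_0,c_1$ with zero reward. At $c_i$, action $i$ leads to $x$ and the other action leads to $y$. For $i\in\{0,1\}$, target $i$ has a root $t$ with zero reward, whose two actions lead to the entries of two disjoint copies of the chain. The copy behind action $i$ carries the rewards of $N^+$, and the other carries those of $N^-$. Then

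$$d_\sim(c_i,t)\le\gamma\max\{d_\sim(x,v^+),\,d_\sim(y,v^-)\}.\tag{4}$$

The two targets look identical from $t$ with lookahead $k$. On one of them, any given rule enters $N^-$ with probability at least $1/2$, so

$$V_2^*(t)-\mathbb E\,Q_2^*(t,a_t)\ge\tfrac\gamma2(V^+-V^-).\tag{5}$$

This also bounds the rule's loss from below. Rewards not specified in what follows are zero.

*(a)* Let $B$ be a deterministic path of $k$ states that starts at $x$, pays $1$ at its last state, and then enters the absorbing state $y$. Let $N^+=B$ with $v=x$, and let $N^-$ have no rewards. The source has $k+3\le n$ states and $D=0$. By (5) the loss is at least $\gamma^k/2$, however small $\eta$ is.

*(b)* Let $B$ consist of absorbing states $x,y$ with rewards $1$ and $-1$. Let $N^\pm$ be a path of $k-1$ states followed by an absorbing state with reward $\pm1$. Then $D\le(1-\gamma^k)H$, and (5) gives loss at least $\gamma^kH$.

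For the last assertion of Theorem 1.1, keep these $N^\pm$ and let $B$ be a single state $x=y$ with reward zero. By (4), $\delta(t)\le\gamma^kH$. A deterministic rule enters $N^-$ on one of the two targets, where $V_2^*(t)-Q_2^*(t,a_t)=2\gamma^kH$.

*(c)* Put $m=n-4$. By (a) we may assume $k\ge m$. Let $\ell=\lceil k/m\rceil$ and $q=1/(8\ell)$, so that $k\le m\ell\le2k$. The chain $B$ has states $x=x_m,\dots,x_0$ and an absorbing state $y$. For $j\ge1$, the state $x_j$ drops to $x_{j-1}$ with probability $q$ and otherwise stays. The state $x_0$ is absorbing with reward $1-\gamma$. The source has $n$ states.

The chain $N^+$ is a version of $B$ in which fast descents are blocked. Its states are pairs $(j,i)$ of a level $0\le j\le m$ and a clock with $(m-j)\ell\le i\le m\ell$. The entry is $(m,0)$. The clock increases by one per step until it reaches $m\ell$. A level $j\ge1$ drops with probability $q$ if $i\ge(m-j+1)\ell$, and cannot drop otherwise. Level $0$ pays $1-\gamma$ and cannot be reached from the entry in fewer than $k$ steps. The chain $N^-$ has no rewards.

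Start $N^+$ at any state $(j,i)$, and let $\sigma$ be the time taken to reach level $0$. Let $\Sigma_p$ count the permitted attempts used by the first $p$ drops. It is a sum of $p$ independent geometric variables with mean $1/q$. The $p$-th drop is permitted after at most $p\ell$ steps, so

$$0\le\sigma-\Sigma_j\le\max_{1\le p\le j}(p\ell-\Sigma_{p-1})_+,$$

where an empty maximum is zero. A union bound and the inequality $p^{p-1}/(p-1)!\le e^{p-1}$ give

$$\Pr(\Sigma_{p-1}\le p\ell)\le\frac{(p\ell q)^{p-1}}{(p-1)!}\le(e/8)^{p-1}.$$

Hence $\mathbb E[\sigma-\Sigma_j]\le\ell\sum_{p\ge1}p(e/8)^{p-1}<3\ell$.

Now couple $x_j$ and $(j,i)$ by using the same coin at every step. The level in $B$ never exceeds the level in $N^+$, so all reward differences have the same sign. Their expected discounted sum is thus the difference of the two values, and

$$d_\sim(x_j,(j,i))\le\mathbb E\gamma^{\Sigma_j}-\mathbb E\gamma^\sigma\le3\ell(1-\gamma)\le\frac{6k}{mH}.$$

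The states of $N^-$ are at distance zero from $y$. With (4), this gives $D\le6k/(mH)$. By Jensen's inequality, $V^+\ge\gamma^{8m\ell+3\ell}\ge\gamma^{22k}$. So (5) gives loss at least $\gamma^{23k}/2$. Dividing by $\eta=6k/(mH)$ proves (c).

*(d)* Use the chain $B$ of (c), now with $q=1-\gamma$, and let $x_0$ pay $1$ once and move to $y$. Let $N^+$ be $B$ with a clock that stops at $k$, and with the reward withheld before time $k$. Let $N^-$ have no rewards. If $\sigma$ is the passage time from $x_m$ to $x_0$, then

$$\delta(t)\le\gamma\,\mathbb E[\gamma^\sigma;\sigma<k],\qquad V^+=\mathbb E[\gamma^\sigma;\sigma\ge k]>0.$$

The weights $\gamma^i\Pr(\sigma=i)$ are proportional to $\binom{i-1}{m-1}\gamma^{2(i-m)}$. After normalization they are the law of the time of the $m$-th success in independent trials with success probability $1-\gamma^2\le2/H$. When $k\le mH/11$, this law gives the times before $k$ a mass of at most

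$$\binom km(2/H)^m\le\Big(\frac{2ek}{mH}\Big)^m\le2^{-m}.$$

Thus $\gamma V^+\ge(2^m-1)\delta(t)$, and (5) proves (d). ∎

**Proof of Corollary 1.6:** Part (a) follows from Theorem 1.1 with $r=\lceil8/(C-2)\rceil$, and from Theorem 1.5(d) once $(2^{n-4}-1)/2>C$.

For (b), Corollary 1.3(b) and $\gamma\le e^{-1/H}$ show that any $k\ge n+H+H\ln(4n(n+1)/C)$ suffices. This threshold is $O(n+H\ln(n/C))$ for $n\ge5$ and $C\le2$.

Conversely, suppose $C_{\rm ret}(n,k)\le C$ and put $z=k/H$. Since $\gamma\ge1/2$, we have $\gamma^k\ge4^{-z}$. The first three parts of Theorem 1.5 give, in order:

- $k\ge n-2$;
- $\gamma^k\le2/3$, so $z>1/4$;
- $C\ge\frac{n}{60z}e^{-32z}\ge\frac n{60}e^{-33z}$, so $z\ge\frac1{33}\ln\frac n{60C}$.

Together these imply $k=\Omega(n+H\ln(n/C))$. ∎

## 3. CONCLUSIONS AND FUTURE WORK

For finite MDPs, transfer guarantees proportional to the bisimulation distance can be obtained without computing distances to the target. The lookahead needed depends on the size of the source, the discount and the desired constant. It does not depend on the size of the target, the scale of the rewards or how close the two MDPs are.

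Several questions remain open. Theorem 1.1 approaches the constant $2$ but does not attain it at a finite depth. Theorem 1.2 controls the whole return through the uniform distance $D$, and we do not know whether bounded lookahead can control it through $\delta(t)$. For $5\le n\le k\le H$, our results place $C_{\rm ret}(n,k)$ between constant multiples of $nH/k$ and $n^2H/k$, which leaves a factor $n$. The algorithms have also not been tested empirically.
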